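# Decoding Explicit Partial MDS Codes at the Cost of Two Erasures per Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial MDS (PMDS) code with $a$ local parities per repair set and $h$ global parities corrects $a$ erasures in every repair set and $h$ more anywhere. We ask whether half of such a pattern can be corrected efficiently when its positions are unknown and its values are adversarial. For a known explicit family of PMDS codes, which exists for all parameters, we give a deterministic polynomial-time decoder that corrects every pattern satisfying the PMDS erasure inequalities with each error counted twice. This includes $\lfloor a/2\rfloor$ errors in every repair set plus $\lfloor h/2\rfloor$ anywhere, a total that can exceed the minimum distance $d$. It also includes every pattern of fewer than $d/2$ errors. The guarantee is optimal for error models given by a global budget and local budgets of at most half a repair set. For interleaved codes of the same family, we give a randomized decoder whose guarantee depends on the ranks of the error matrix on unions of repair sets. It removes, for this family, the full-rank assumption in the decoder of Holzbaur, Puchinger, and Wachter-Zeh.

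## I. Introduction

Large storage systems spread each codeword over many nodes and must replace failed nodes without contacting all the others. Locally repairable codes (LRCs) [2], [3] do so by dividing the nodes into small repair sets, each protected by its own parities. Partial MDS (PMDS) codes, also called maximally recoverable LRCs [4]–[6], are the strongest codes of this kind. With $a$ local parities per repair set and $h$ global parities, they recover from $a$ erasures in each repair set together with any $h$ further erasures.

A node may also return wrong data. In an MDS code such an error costs two erasures, and Reed–Solomon (RS) codes achieve this exchange in polynomial time. PMDS codes admit the same exchange combinatorially. Suppose that $a$ and $h$ are even, and consider patterns of $a/2$ errors per repair set plus $h/2$ anywhere. The union of two such patterns is a correctable erasure pattern, so the received word determines the codeword. These patterns have $(n-k)/2$ errors, which can be many times the minimum distance. *Can they be corrected in polynomial time?*

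The difficulty appears when a repair set has $a/2+1$ errors. Its local decoder then fails or miscorrects, and only two global parities are available to pay for this. Erasing the set costs $r$ global parities, where $r$ is the local dimension. Passing its errors to a global decoder costs up to $a+2$. Guessing the additional errors takes time exponential in $h$.

The closest earlier work is by Holzbaur, Puchinger, and Wachter-Zeh [1]. They list-decode LRCs at radii below the minimum distance, with an explicit algorithm for subcodes of RS codes. They also show that the Metzner–Kapturowski algorithm [7] decodes interleaved PMDS codes beyond the minimum distance. That result holds for every PMDS code, but correcting $t$ errors requires at least $t$ interleaved codewords and an error matrix of full rank.

For a single codeword, decoding an outer rank-metric code as in [8] guarantees $\lfloor h/2\rfloor$ errors, and generalized minimum distance (GMD) decoding [9] guarantees half the designed distance of the concatenation. Both can be well below $d/2$. Interleaved and list decoders in the sum-rank metric [10]–[12] have larger radii, but these are bounded by the redundancy $h<d$ of the outer code. Incorrect local decoder outputs have also been studied for errors measured in the rank metric [13]. We know of no earlier polynomial-time decoder for the patterns above with general $a$ and $h$.

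**Our Contribution:** We answer the question for the explicit PMDS codes of Gopi and Guruswami [14], which refine a construction of Martínez-Peñas and Kschischang [15] (see also [16]). Let $t_J$ and $s_J$ be the numbers of errors and erasures in a collection $J$ of repair sets. Our decoder succeeds whenever

$$2t_J+s_J\le h+a|J|\qquad\text{for every collection $J$ of more than $h/r$ repair sets.}\tag{1}$$

Without errors, (1) is exactly the PMDS erasure condition. The decoder is deterministic, needs no interleaving, and makes no assumption on the error values.

The decoder uses the fact that the local codes are defined over a subfield, so that even a single local codeword is an interleaved RS codeword. If the error values in a repair set span a large space over the subfield, the decoder of Roth and Vontobel [17] corrects them beyond half the local distance. Otherwise, the local parities reveal all or part of that space, and each revealed dimension costs one global parity instead of two. When the local decoder does go beyond half the distance, we declare a suitable part of the value space erased, which limits the cost of a miscorrection. In every case, a repair set with $t$ errors and $s$ erasures uses at most $\max\{0,2t+s-a\}$ global parities.

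For interleaved codes of the same family, a randomized variant corrects every error matrix $E$ with $2t_J-\operatorname{rk}E_J<h+a|J|$ for all $J$. At full rank, this is the sufficient condition on which the asymptotic results of [1] rest.

**Structure of the Paper:** Section II fixes notation, the code family, and an algebraic subroutine. Section III studies condition (1), shows in which sense it is optimal, and gives the decoder. Section IV treats interleaved codes, and Section V concludes. The subroutine is proved correct in the Appendix.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{0,x\}$. For numbers $t_j$ and an index set $J$, we put $t_J=\sum_{j\in J}t_j$.

### A. Locally Repairable and Partial MDS Codes

The $n=\mu n_l$ positions are partitioned into repair sets $\mathcal R_1,\dots,\mathcal R_\mu$ of size $n_l=r+\varrho-1$, and $\mathcal R_J=\bigcup_{j\in J}\mathcal R_j$. An $[n,k,r,\varrho]$ LRC over an alphabet of size $Q\ge2$ is a code with $Q^k$ words whose restriction to each repair set has distance at least $\varrho$. We set

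$$a=\varrho-1,\qquad h=r\mu-k,\qquad \kappa=\lfloor h/r\rfloor+1,$$

and assume $a,h,k\ge1$. Thus $n-k=a\mu+h$.

**Definition 1 (PMDS codes).** A linear $[n,k,r,\varrho]$ LRC is *PMDS* if it corrects every erasure pattern with $\sum_j(s_j-a)^+\le h$, where $s_j$ is the number of erasures in $\mathcal R_j$.

A PMDS code meets the distance bound of [2], [3], which in this notation reads $d=h+a\kappa+1$.

**Lemma 1.** *Let $c\ne0$ be a word of a PMDS code, and let $J$ index the repair sets on which $c$ is nonzero. Then $\operatorname{wt}(c)>h+a|J|$ and $|J|\ge\kappa$.*

*Proof.* For $j\in J$, the weight $w_j$ of $c$ on $\mathcal R_j$ exceeds $a$. The support of $c$ is not a correctable erasure pattern, so $\sum_{j\in J}(w_j-a)>h$. Each summand is at most $r$. ∎

### B. An Explicit Family

Let $q>\max\{\mu,n_l\}$ be a prime power, $m=\min\{h,r\}$, and $\mathbb F=\mathbb F_{q^m}$. Choose distinct $\alpha_1,\dots,\alpha_{n_l}\in\mathbb F_q^*$, a basis $\xi_0,\dots,\xi_{m-1}$ of $\mathbb F$ over $\mathbb F_q$, and $\gamma_1,\dots,\gamma_\mu\in\mathbb F^*$ with distinct norms over $\mathbb F_q$. Put

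$$\beta_p=\sum_{u=0}^{m-1}\alpha_p^{a+u}\xi_u,\qquad D_j(x)=\gamma_jx^q,$$

and let $D_j^i$ be the $i$-th iterate of $D_j$.

**Definition 2 (see [14]).** The code $\mathcal C$ consists of all $(c_{j,p})_{j\in[\mu],\,p\in[n_l]}\in\mathbb F^n$ with

$$\sum_{p}\alpha_p^i\,c_{j,p}=0\qquad(j\in[\mu],\ 0\le i<a),\tag{2}$$

$$\sum_{j,p}D_j^i(\beta_p)\,c_{j,p}=0\qquad(0\le i<h).\tag{3}$$

It is an $[n,k,r,\varrho]$ PMDS code [14].

### C. Interleaved Codes

A word of the $\ell$-interleaved code is an $\ell\times n$ matrix with rows in $\mathcal C$. Equivalently, it is a solution of (2) and (3) with symbols in $\mathbb F^\ell$. An error is an unerased position at which the received and transmitted symbols differ, and its *value* is their difference.

Unless stated otherwise, subspaces, dimensions, and tensor products are over $\mathbb F_q$, while $\operatorname{rk}$ denotes rank over $\mathbb F$. Polynomial time means a number of operations in $\mathbb F_q$ that is polynomial in $n$ and $\ell$.

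### D. Decoding With Known Values and Locators

Consider a tuple $T=(T_1,\dots,T_\mu)$ with $T_j=\sum_u v_{j,u}\otimes x_{j,u}\in\mathbb F^\ell\otimes\mathbb F$. We call the $v_{j,u}$ values and the $x_{j,u}$ locators. The syndromes of $T$ are

$$S_i(T)=\sum_{j,u}D_j^i(x_{j,u})\,v_{j,u}\in\mathbb F^\ell .$$

They are well defined because $D_j$ is $\mathbb F_q$-linear.

**Definition 3.** Subspaces $U_j\subseteq V_j\subseteq\mathbb F^\ell$ and $X_j\subseteq\mathbb F$ *cover* $T_j$ if $T_j\in V_j\otimes\mathbb F+\mathbb F^\ell\otimes X_j$. The *cost* of the cover is

$$\chi_j=2\dim V_j-\dim U_j+\dim X_j .$$

The decoder knows $U_j$ and $X_j$, but not $V_j$.

**Lemma 2.** *There is a deterministic polynomial-time algorithm with input $S_0(T),\dots,S_{h-1}(T)$ and $(U_j,X_j)_{j\in[\mu]}$ that has the following property. It returns $T$ whenever there are covers $(U_j,V_j,X_j)$ of the $T_j$ with*

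$$\sum_j\chi_j\le h+(\nu-1)^+,\tag{4}$$

*where $\nu$ is the dimension over $\mathbb F$ of the $\mathbb F$-span of $V_1,\dots,V_\mu$. This holds for all $m,h\ge1$ and all nonzero $\gamma_j$ with distinct norms.*

The proof is in the Appendix. For $\ell=1$, the lemma is error-erasure decoding of linearized RS codes [18], which extends the rank-metric decoding of [19]. For $m=1$, it yields the following result of Roth and Vontobel [17, Sec. II-B].

**Corollary 3.** *Let $y$ arise from $x\in(\mathbb F^\ell)^{n_l}$ through $s$ erasures and $t$ errors whose values span a space of dimension $z$. If $2t+s\le N+(z-1)^+$, where $1\le N\le n_l$, then $x$ can be computed in polynomial time from $y$ and the sums $\sum_p\alpha_p^ix_p$, $0\le i<N$.*

*Proof.* Fill the erasures with zeros and identify $\mathbb F^\ell$ with $\mathbb F_q^{m\ell}$. Apply Lemma 2 over $\mathbb F_q$, with $N$ syndromes and the $\alpha_p$ in place of the $\gamma_j$, to $T_p=(y_p-x_p)\otimes1$. An erased position has a cover of cost $1$, with $X_p=\mathbb F_q$. An error has a cover of cost $2$, with $V_p$ spanned by its value. ∎

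## III. Decoding of Errors and Erasures in PMDS Codes

Let $t_j$ and $s_j$ be the numbers of errors and erasures in $\mathcal R_j$, and put

$$\Delta_j=2t_j+s_j-a .$$

Section III-B applies to every $\ell$. In the rest of this section, $\ell=1$.

### A. New Decoding Region

**Definition 4.** A pattern is *admissible* if it satisfies (1), that is, if $\Delta_J\le h$ for all $J\subseteq[\mu]$ with $|J|\ge\kappa$.

Admissibility can be tested by sorting the $\Delta_j$. Each of the following two conditions implies it:

$$\sum_j(2t_j+s_j-a)^+\le h,\qquad\qquad \sum_j(2t_j+s_j)\le d-1 .$$

Without errors, the first condition is also necessary. Indeed, $s_j-a\le r$, so a violation involves at least $\kappa$ repair sets.

**Lemma 4.** *For any PMDS code and any received word, at most one codeword gives an admissible pattern.*

*Proof.* Suppose that $c\ne c'$ both do, with error counts $t_j$ and $t_j'$. Let $J$ index the repair sets on which they differ. By Lemma 1, $|J|\ge\kappa$ and

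$$h+a|J|<\operatorname{wt}(c-c')\le t_J+t'_J+s_J .$$

This contradicts the average of the two inequalities (1). ∎

This codeword need not be the one nearest to the received word. The next theorem shows that admissibility loses nothing when errors are specified by local and global budgets.

**Theorem 5 (Optimality).** *Fix the erased positions and integers $g,b_1,\dots,b_\mu\ge0$ with $2b_j+s_j\le n_l$. Consider all errors with $\sum_j(t_j-b_j)^+\le g$, that is, up to $b_j$ errors in each $\mathcal R_j$ plus $g$ anywhere. The following are equivalent.*

1. *Some $[n,k,r,\varrho]$ LRC, linear or not and over any alphabet, corrects all these errors.*
2. *$2g+2b_J+s_J\le h+a|J|$ for all $J$ with $|J|\ge\kappa$.*
3. *All these patterns are admissible.*

*Proof.* Statement 2 implies 3 because $t_J\le b_J+g$. Statement 3 implies 1 by Lemma 4, applied to $\mathcal C$.

Suppose that 2 fails for $J$. Form a set $\mathcal X\subseteq\mathcal R_J$ as follows. From each $\mathcal R_j$ with $j\in J$, take the erased positions and $2b_j$ others. Then add $2g$ further positions of $\mathcal R_J$, or all remaining ones if there are fewer. Since $|\mathcal R_J|=(r+a)|J|>h+a|J|$, we have $|\mathcal X|>h+a|J|$ in both cases.

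By the Singleton bound, the codewords of an LRC take at most $Q^r$ values on each repair set. Outside $\mathcal X$, they therefore take at most

$$Q^{r(\mu-|J|)+n_l|J|-|\mathcal X|}<Q^k$$

values, so two distinct codewords agree there. The unerased part of $\mathcal X$ splits into two sets that each respect the budgets. Hence the two codewords can produce the same received word, and 1 fails. ∎

### B. Local Decoding

Fix a repair set with received block $y$ and $s$ erasures. Let $\mathcal L\subseteq(\mathbb F^\ell)^{n_l}$ be the solution set of its checks (2). These checks define an MDS code over $\mathbb F_q$. Consequently, any $r$ entries of a word of $\mathcal L$ may be chosen freely, and the other entries are $\mathbb F_q$-linear combinations of them.

For $x\in\mathcal L$, let $t(x)$ be the number of unerased positions with $y_p\ne x_p$. Let $Z(x)$ be the span of the corresponding differences $y_p-x_p$, and let $z(x)=\dim Z(x)$. For a set $I$ of $r$ unerased positions, let $x^I\in\mathcal L$ be the word that agrees with $y$ on $I$.

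**Lemma 6.** *Let $a'=a-s\ge0$.*

1. *The space $Z_0=Z(x^I)$ does not depend on $I$, and $z_0=\dim Z_0\le a'$. Every $x\in\mathcal L$ satisfies $Z_0\subseteq Z(x)$ and $z(x)\le z_0+(t(x)-a')^+$.*
2. *For distinct $x,x'\in\mathcal L$, all entries of $x-x'$ lie in $Z(x)+Z(x')$, and*
$$\dim\big(Z(x)+Z(x')\big)\le t(x)+t(x')-a'.$$

*Proof.* 1) The entries of $x^I-x$ on $I$ lie in $Z(x)$, so all its entries do. It follows that $Z(x^I)\subseteq Z(x)$. Taking $x=x^{I'}$ shows that the space does not depend on $I$. Only $a'$ unerased positions lie outside $I$, so $z_0\le a'$.

Given $x$, choose $I$ to contain only $(t(x)-a')^+$ positions at which $x$ and $y$ differ. The entries of $x^I-x$ then span a space of at most that dimension. The last claim follows from $y-x=(y-x^I)+(x^I-x)$.

2) Let $\mathcal E$ and $\mathcal E'$ be the sets of unerased positions at which $x$ and $x'$, respectively, differ from $y$. Put $w=|\mathcal E\cup\mathcal E'|-a'$. The nonzero word $x-x'$ vanishes on the other $r-w$ unerased positions, so $w\ge1$. The span $W$ of its entries is therefore generated by its entries at any $w$ positions of $\mathcal E\cup\mathcal E'$. In particular, $\dim W\le w$ and $W\subseteq Z(x)+Z(x')$.

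Modulo $W$, the differences $y_p-x_p$ and $y_p-x'_p$ coincide, and they vanish outside $\mathcal E\cap\mathcal E'$. Thus

$$\dim\big(Z(x)+Z(x')\big)\le w+|\mathcal E\cap\mathcal E'|=t(x)+t(x')-a'.\qquad∎$$

The local step returns a word $\hat c\in\mathcal L$, spaces $U$ and $X$ for Lemma 2, and a reliability $\omega\in\{0,\dots,a\}$.

> **Algorithm 1: Local Step**
>
> Start with $U=0$, $X=0$, and $\omega=0$.
>
> 1. If $s>a$, let $\hat c$ be any word of $\mathcal L$ that agrees with $y$ on all unerased positions. Let $X$ be the set of sums $\sum_pf_p\beta_p$, where $f\in\mathbb F_q^{n_l}$ satisfies the local checks and is supported on the erased positions. Stop.
> 2. Run the algorithm of Corollary 3 with $N=a$ and all sums zero. *Accept* its output $x$ if $x\in\mathcal L$ and $2t(x)+s\le a+(z(x)-1)^+$.
> 3. If $x$ is accepted, set $\hat c=x$ and $\omega=(a-s-2t(x))^+$. Let $U$ be any subspace of $Z(x)$ of dimension $(2t(x)+s-a)^+$.
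> 4. Otherwise, set $\hat c=x^I$ for any $I$, and set $U=Z_0$.

The acceptance test ensures that the subspace in Step 3 exists.

Let $c$ be the transmitted codeword, with blocks $c_j$. Let $(\hat c_j,U_j,X_j,\omega_j)$ be the output for $\mathcal R_j$, and define

$$T_j=\sum_p(\hat c_{j,p}-c_{j,p})\otimes\beta_p .\tag{5}$$

Evaluating the checks (3) on $\hat c=(\hat c_1,\dots,\hat c_\mu)$ gives $S_0(T),\dots,S_{h-1}(T)$. Call $j$ *good* if Step 2 accepted the word $c_j$, and *bad* otherwise. The following bound is the core of both decoders.

**Lemma 7 (Cost of a repair set).** *If $j$ is good, then $T_j=0$ and $\omega_j=(-\Delta_j)^+$, and $V_j=U_j$ gives a cover of cost $\Delta_j^+$. If $j$ is bad, then $V_j=Z(c_j)$ gives a cover of cost at most $\Delta_j-\omega_j$.*

*Proof.* The good case follows from Step 3. For the bad case, drop the index $j$ and write $t=t(c)$, $z=z(c)$, and $a'=a-s$. Then $\Delta=2t-a'$.

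*More than $a$ erasures.* Extend the unerased positions to a set of $r$ positions. Expand $\hat c-c$ in the basis of the local code over $\mathbb F_q$ that is systematic on this set. The coefficients at unerased positions lie in $Z(c)$. The other $s-a$ basis vectors span the local codewords supported on the erased positions. Hence $(0,Z(c),X)$ covers $T$, with cost at most $2t+s-a=\Delta$.

*A wrong word is accepted.* Put $\hat t=t(\hat c)$. Since $z(\hat c)\le\hat t$, acceptance implies $\hat t\le a'$. The first part of Lemma 6 gives $U\subseteq Z(\hat c)=Z_0\subseteq Z(c)$. By the second part, we have a cover and $z\le t+\hat t-a'$. Its cost is at most

$$2(t+\hat t-a')-(2\hat t-a')^+=2t-a'-(a'-2\hat t)^+=\Delta-\omega .$$

*No word is accepted.* Here $U=Z(\hat c)=Z_0\subseteq Z(c)$, so Lemma 6 again gives a cover. Its cost is

$$2z-z_0\le z_0+2(t-a')^+ .$$

If $t>a'$, this is at most $2t-a'$ because $z_0\le a'$. If $t\le a'$, it is at most $z_0\le z$. The word $c$ must violate the acceptance inequality, since otherwise Corollary 3 would have produced it. Thus $2t-a'>(z-1)^+$, which gives $z\le\Delta$. ∎

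It remains to pass from $T_j$ back to $c_j$.

**Lemma 8.** *Given $T_j$, the block $c_j$ can be computed in polynomial time if $h\ge r$, or if $\Delta_j\le h+(z(c_j)-1)^+$.*

*Proof.* Expanding the second factor of (5) in the basis $(\xi_u)$ reveals $\sum_p\alpha_p^{a+u}(\hat c_{j,p}-c_{j,p})$ for $0\le u<m$. Together with (2), this gives $\sum_p\alpha_p^ic_{j,p}$ for all $0\le i<a+m$. If $h\ge r$, these are $n_l$ equations with an invertible Vandermonde matrix. Otherwise $m=h$, and Corollary 3 applies with $N=a+h$. ∎

### C. Decoding Algorithm

By Lemma 7, a single call to Lemma 2 recovers $T$ whenever $\sum_j\Delta_j^+\le h$. To reach all admissible patterns, we add attempts that erase entire repair sets in order of reliability, following Forney [9].

> **Algorithm 2: Error-Erasure Decoder for $\mathcal C$**
>
> 1. Run Algorithm 1 on every repair set, and compute the syndromes of $T$.
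> 2. Run the algorithm of Lemma 2 with the resulting spaces $(U_j,X_j)$.
> 3. If $h\ge r$, run it again for each $\theta=0,\dots,a$. In attempt $\theta$, use $U_j=0$ for all $j$, use $X_j=\mathbb F$ if $\omega_j\le\theta$, and use $X_j=0$ otherwise.
> 4. Apply the procedure of Lemma 8 to every tuple returned. Output a resulting word that lies in $\mathcal C$ and gives an admissible pattern. If there is none, declare failure.

**Theorem 9 (Decoding of admissible patterns).** *Algorithm 2 is deterministic and runs in polynomial time. For the code $\mathcal C$ of Definition 2, it corrects every admissible pattern of errors and erasures, whatever the error values.*

*Proof.* There are at most $a+2$ attempts, which gives the running time. It suffices to show that one of them returns $T$. Indeed, if $h<r$, then $\kappa=1$ and admissibility gives $\Delta_j\le h$. So Lemma 8 recovers $c$ from $T$ in all cases, and by Lemma 4 no other word passes Step 4.

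Suppose that no attempt returns $T$. By Lemma 2, all covers for each attempt have total cost above $h$. Partition $[\mu]$ into

$$\mathcal A=\{j:\omega_j=0\},\qquad \mathcal B=\{j\text{ bad}:\omega_j>0\},\qquad \mathcal G=\{j\text{ good}:\omega_j>0\}.$$

Each $j\in\mathcal G$ has $\Delta_j=-\omega_j$ and costs nothing in Step 2. Lemma 7 therefore gives

$$\Delta_{\mathcal A\cup\mathcal B}>h+\omega_{\mathcal B}.\tag{6}$$

Put $f=\kappa-|\mathcal A|-|\mathcal B|$. If $f\le0$, then (6) contradicts admissibility. So $f\ge1$. Since $\mathcal A\cup\mathcal B$ is nonempty by (6), we get $\kappa\ge2$. Hence $h\ge r$ and $m=r$, and Step 3 is executed.

Use subscripts $\le\theta$ and $>\theta$ to restrict a set according to $\omega_j$. In attempt $\theta$, an erased repair set has a cover of cost $r$, with $V_j=0$. An unerased bad set has a cover of cost $2r$, with $V_j=\mathbb F$. An unerased good set has one of cost $0$. The total is a multiple of $r$ that exceeds $h$, so it is at least $\kappa r$. This means that

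$$|\mathcal G_{\le\theta}|+|\mathcal B_{>\theta}|\ge f\qquad(0\le\theta\le a).\tag{7}$$

For $\theta=a$, we obtain $|\mathcal G|\ge f$. Let $\mathcal F$ consist of $f$ elements of $\mathcal G$ with the smallest reliabilities. By (7),

$$|\mathcal F_{>\theta}|=(f-|\mathcal G_{\le\theta}|)^+\le|\mathcal B_{>\theta}| .$$

Summing over $\theta$ gives $\omega_{\mathcal F}\le\omega_{\mathcal B}$. The set $J=\mathcal A\cup\mathcal B\cup\mathcal F$ has $\kappa$ elements, and (6) yields

$$\Delta_J=\Delta_{\mathcal A\cup\mathcal B}-\omega_{\mathcal F}>h .$$

This contradicts admissibility. ∎

By Theorems 5 and 9, if any LRC with the given parameters corrects an error model of Theorem 5, then $\mathcal C$ corrects it in polynomial time. The decoder does not need to know the budgets.

**Example 10.** Take a $[320,180,10,7]$ code with $q=23$. Then $\mu=20$, $a=6$, $h=20$, $\kappa=3$, and $d=39$. Decoding only the outer code guarantees $h/2=10$ errors. So does GMD decoding, whose designed distance is $\kappa\varrho=21$. Algorithm 2 corrects all of the following.

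| Errors in every repair set | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Additional errors anywhere | 19 | 16 | 13 | 10 |
| Total | 19 | 36 | 53 | 70 |

By Theorem 5, no LRC with these parameters improves an entry of the middle row.

### D. Asymptotic Behavior

Let $R=k/n$ and $R_l=r/n_l$ be the global and local rates.

**Corollary 11.** *Let $t=\lfloor(n-k)/2\rfloor$, and assume that there are no erasures. For all but a fraction*

$$\mu\exp\Big(-\frac{n_l}{2}\Big(R_l-R-\frac1n\Big)^2\Big)\tag{8}$$

*of the sets of $t$ positions, Algorithm 2 corrects every error supported on that set.*

*Proof.* Suppose that the set has $t_j\ge a/2$ positions in every $\mathcal R_j$. Then

$$2t_J\le n-k-a(\mu-|J|)=h+a|J|$$

for all $J$, so every error supported on it is admissible. For a uniformly random set, $t_j$ is hypergeometric with mean at least $a/2+\lambda$, where $\lambda=(h-1)/(2\mu)$. Hoeffding's inequality for sampling without replacement [20] gives $\Pr(t_j<a/2)\le\exp(-2\lambda^2/n_l)$. Now apply the union bound and use $h/n=R_l-R$. ∎

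For fixed rates $R<R_l<1$, the fraction (8) tends to zero if $n_l/\log n\to\infty$. If also $\mu\to\infty$, then

$$\frac td\longrightarrow\frac{R_l(1-R)}{2(R_l-R)} .$$

The limit exceeds $1$ for $R>R_l/(2-R_l)$ and is unbounded as $R$ approaches $R_l$.

**Remark 12.** The value of $t$ in Corollary 11 is the best possible. Let $n-k<2t\le n$, and take any code with $Q^k$ words and any decoder. By the Singleton bound, the decoder cannot correct all errors on each of two disjoint $t$-sets. The $t$-sets on which it always succeeds therefore form an intersecting family. By the Erdős–Ko–Rado theorem [21], they make up at most a fraction $t/n\le1/2$ of all $t$-sets.

## IV. Decoding of Interleaved PMDS Codes Without the Full-Rank Condition

Now let $\ell$ be arbitrary, and assume that there are no erasures. Let $E\in\mathbb F^{\ell\times n}$ be the error matrix and $E_J$ its restriction to $\mathcal R_J$. We consider the condition

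$$2t_J-\operatorname{rk}E_J<h+a|J|\qquad\text{for all }J\subseteq[\mu].\tag{9}$$

Unlike (1), it is imposed on small collections $J$ as well.

### A. Uniqueness

**Lemma 13.** *For any interleaved PMDS code and any received word, at most one codeword gives an error matrix satisfying (9).*

*Proof.* Suppose that $E\ne E'$ both satisfy (9) and differ by a codeword. Let $J$ index the repair sets on which they differ, and let $\mathcal E,\mathcal E'$ be their supports within $\mathcal R_J$. The union $\mathcal E\cup\mathcal E'$ has more than $a$ positions in each of these repair sets and is not a correctable erasure pattern. It therefore contains a correctable pattern of size $h+a|J|$.

For a parity-check matrix $H$, the matrix $(H_{\mathcal E}\mid H_{\mathcal E'})$ thus has rank at least $h+a|J|$. Its right kernel contains the rows of $(E|_{\mathcal E}\mid-E'|_{\mathcal E'})$. Hence both $\operatorname{rk}E_J$ and $\operatorname{rk}E'_J$ are at most $t_J+t'_J-h-a|J|$. Adding these two bounds contradicts (9). ∎

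### B. Decoding Algorithm

> **Algorithm 3: Interleaved Decoder for $\mathcal C$**
>
> 1. Run Algorithm 1 on every repair set. In its Step 3, choose the subspaces $U_j$ independently and uniformly at random.
> 2. Run the algorithm of Lemma 2 once, followed by the procedure of Lemma 8.
> 3. Output the result if it is a codeword whose error matrix satisfies (9). Otherwise, declare failure.

The last test minimizes the submodular function $J\mapsto\operatorname{rk}E_J-2t_J+a|J|$, which takes polynomial time [22].

The analysis uses the defect form of Rado's theorem [23, Sec. 11.2]. For nonempty finite sets $A_1,\dots,A_N$ of vectors, the largest rank of a choice $v_i\in A_i$ equals

$$\min_{K\subseteq[N]}\Big(\operatorname{rk}\bigcup_{i\in K}A_i+N-|K|\Big).$$

**Theorem 14 (Interleaved decoding).** *Consider the $\ell$-interleaved code of $\mathcal C$ and any error matrix satisfying (9). Algorithm 3 runs in polynomial time. It returns the transmitted codeword with probability at least $1/4$ over its own random choices, and otherwise declares failure. Repetition therefore gives the transmitted codeword in expected polynomial time.*

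*Proof.* Lemma 13 excludes a wrong output. For $J=\{j\}$, condition (9) gives $\Delta_j\le h+\operatorname{rk}E_{\{j\}}-1\le h+z(c_j)-1$, so Lemma 8 applies. It remains to show that the covers of Lemma 7 satisfy (4) with probability at least $1/4$.

Let $\mathcal B$ be the set of all bad indices, and let $\mathcal G$ be the set of good indices with $\Delta_j>0$. Neither set depends on the random choices. The total cost is at most $\Delta_{\mathcal B\cup\mathcal G}$. The $V_j$ with $j\in\mathcal B$ span over $\mathbb F$ the column space $W$ of $E_{\mathcal B}$. For $j\in\mathcal G$, the space $V_j=U_j$ is spanned by $\Delta_j$ vectors from $Z(c_j)$.

Apply Rado's theorem in $\mathbb F^\ell/W$ to the sets $Z(c_j)$, $j\in\mathcal G$, each repeated $\Delta_j$ times. The minimum is attained by taking all or none of the copies of each set. So for some $\mathcal F\subseteq\mathcal G$ and $J=\mathcal B\cup\mathcal F$, there is a choice of vectors whose rank modulo $W$ is

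$$M=\operatorname{rk}E_J-\operatorname{rk}E_{\mathcal B}+\Delta_{\mathcal G\setminus\mathcal F}.$$

If the random subspaces reach this rank, then $\nu\ge\operatorname{rk}E_J+\Delta_{\mathcal G\setminus\mathcal F}$. By (9),

$$\sum_j\chi_j-\nu\le\Delta_J-\operatorname{rk}E_J\le h-1,$$

so (4) holds.

To bound the probability, first draw all the vectors independently and uniformly from their spaces. Fix $M$ of the draws and an $M\times M$ minor of their images modulo $W$ that does not vanish identically. This minor is an alternating $\mathbb F_q$-multilinear function of the $M$ vectors. Substitute them one at a time, one repair set after another.

Suppose that the function is not yet identically zero and that $i$ of its arguments remain in the current repair set. The choices of the next vector that make it identically zero form a subspace of $Z(c_j)$. Take an assignment on which the function is nonzero. By alternation, its $i$ vectors from this repair set are independent, and their span meets that subspace only in $0$. The subspace therefore has codimension at least $i$.

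The function thus stays nonzero through each repair set with probability at least

$$\prod_{i\ge1}(1-q^{-i})\ge1-\frac1{q-1}.$$

Since $q-1\ge\max\{\mu,2\}$, the minor is nonzero with probability at least $(1-\frac1{q-1})^{q-1}\ge\frac14$. Finally, extending the span of the $\Delta_j$ drawn vectors uniformly to a subspace of dimension $\Delta_j$ produces a uniform $U_j$ and cannot lower the rank. ∎

### C. Comparison With the Full-Rank Decoder

**Corollary 15.** *Theorem 14 applies to every error matrix with $t$ nonzero columns and*

$$\sum_j(t_j-a)^++(t-\operatorname{rk}E)<h .\tag{10}$$

*In particular, it applies if every repair set has at least $a$ errors and $2t-\operatorname{rk}E<n-k$.*

*Proof.* Deleting a column lowers the rank by at most one, so $t_J-\operatorname{rk}E_J\le t-\operatorname{rk}E$. Also $t_J-a|J|\le\sum_j(t_j-a)^+$. Adding these inequalities shows that (10) implies (9). If all $t_j\ge a$, the sum in (10) equals $t-a\mu$. ∎

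For $\operatorname{rk}E=t$, condition (10) says that the error-free positions include $k+1$ positions with at most $r$ in each repair set. This is the sufficient condition used in [1, Sec. V-B]. By (10), each missing unit of rank costs at most one global parity. The last bound in the corollary is the guarantee of [17] for an interleaved RS code of the same length and dimension.

## V. Conclusion

We gave a deterministic polynomial-time decoder for an explicit family of PMDS codes that counts each error as two erasures. It is optimal for the local and global budgets of Theorem 5, and for suitable parameters it corrects patterns heavier than the minimum distance with no assumption on their values. For interleaved codes of this family, a randomized variant replaces the full-rank assumption by a bound that depends on the rank.

Several questions remain open. Unlike the Metzner–Kapturowski decoder, our algorithms rely on the algebraic form of the code, and we have not extended them to other PMDS constructions. It would also be useful to derandomize Algorithm 3. Finally, one may hope to require (9) only for $|J|\ge\kappa$, which would cover the few additional full-rank patterns allowed by the exact criterion in [1].

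## Appendix: Proof of Lemma 2

We use the following theorem on Moore–Vandermonde matrices [24], [25]. Let the $\gamma_j\in\mathbb F^*$ have distinct norms. For each $j$, let $x_{j,1},\dots,x_{j,\tau_j}\in\mathbb F$ be independent over $\mathbb F_q$. Then the square matrix $\big(D_j^i(x_{j,u})\big)$, with rows $0\le i<\sum_j\tau_j$ and columns $(j,u)$, is invertible.

For $\Lambda=(\Lambda_0,\dots,\Lambda_\delta)\in\mathbb F^{\delta+1}$, put $\Lambda(D_j)=\sum_e\Lambda_eD_j^e$. The theorem has two immediate consequences.

- **(A)** If $W_j\in\mathbb F^\ell\otimes K_j$ for subspaces $K_j\subseteq\mathbb F$, and $S_i(W)=0$ for $0\le i<\sum_j\dim K_j$, then $W=0$.
- **(B)** If $\Lambda\ne0$, then $\sum_j\dim\ker\Lambda(D_j)\le\delta$.

Fix covers satisfying (4), and put

$$\tau=\sum_j\dim V_j,\qquad \delta_0=\sum_j(\dim V_j-\dim U_j+\dim X_j).$$

Then (4) reads $h-\delta_0\ge\tau-(\nu-1)^+$. In particular, $\delta_0\le h$.

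*Step 1: If $W_j\in V_j\otimes\mathbb F$ for all $j$ and $S_i(W)=0$ for $0\le i<h-\delta_0$, then $W=0$.*

This is trivial for $\tau=0$. Otherwise $\nu\ge1$ and $h-\delta_0>\tau-\nu$. Choose a basis $(v_{j,u})_u$ of each $V_j$, and let these vectors be the columns of an $\ell\times\tau$ matrix $P$, which has rank $\nu$. Write $W_j=\sum_uv_{j,u}\otimes x_{j,u}$, and collect the locators in $x\in\mathbb F^\tau$. Let $D$ act on coordinate $(j,u)$ by $D_j$. Then $S_i(W)=PD^ix$.

The vectors $x,Dx,\dots,D^{\tau-\nu}x$ lie in the kernel of $P$, whose dimension over $\mathbb F$ is $\tau-\nu$. One of them therefore lies in the $\mathbb F$-span of its predecessors. Since $D$ is additive and $D(\lambda x)=\lambda^qDx$, this span is invariant under $D$. Hence $S_i(W)=0$ for all $i\ge0$, and (A) gives $W=0$.

*Step 2: A linear key equation.*

Let $\Lambda T$ be obtained by applying $\Lambda(D_j)$ to the second factor of each $T_j$. Then

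$$S_i(\Lambda T)=\sum_e\Lambda_e^{q^i}S_{i+e}(T).$$

For $\delta=0,1,\dots,h$, the algorithm looks for a nonzero $\Lambda\in\mathbb F^{\delta+1}$ and tensors $Y_j\in U_j\otimes\mathbb F$ such that

$$\Lambda(D_j)X_j=0\quad(j\in[\mu]),\qquad\sum_e\Lambda_e^{q^i}S_{i+e}(T)=S_i(Y)\quad(0\le i<h-\delta).\tag{11}$$

It stops at the first $\delta$ that admits a solution. The system (11) is linear over $\mathbb F_q$ and involves only the input.

There is a solution for $\delta=\delta_0$. Modulo $U_j\otimes\mathbb F+\mathbb F^\ell\otimes X_j$, the tensor $T_j$ is a sum of $\dim V_j-\dim U_j$ simple tensors. Require $\Lambda(D_j)$ to annihilate their locators and a basis of $X_j$. These are $\delta_0$ homogeneous linear conditions over $\mathbb F$ on $\delta_0+1$ coefficients. Any nonzero solution $\Lambda$ satisfies (11) with $Y=\Lambda T$.

The algorithm therefore finds a solution $(\Lambda,Y)$ with $\delta\le\delta_0$. By (11), the tuple $W=\Lambda T-Y$ satisfies the assumptions of Step 1. Hence $\Lambda T=Y$.

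*Step 3: Recovering $T$.*

The algorithm solves the $\mathbb F_q$-linear system

$$\Lambda T'=Y,\qquad S_i(T')=S_i(T)\quad(0\le i<h)$$

and returns a solution $T'$. By Step 2, $T$ is a solution. For any other solution, the difference $W=T'-T$ satisfies $W_j\in\mathbb F^\ell\otimes\ker\Lambda(D_j)$. By (B), these kernels have total dimension at most $\delta\le h$, so $W=0$ by (A).

On arbitrary input, the algorithm declares failure if Step 2 or Step 3 finds no solution. It solves at most $h+2$ linear systems of polynomial size over $\mathbb F_q$, which proves the lemma. ∎
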